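# GEOMETRIC PROGRAMS TREATED BY LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

## Abstract

Duffin and Peterson proved the refined duality theorem for canonical posynomial programs by introducing slack variables and passing to the limit in two parameters. Here that theorem is obtained from one minimization. The sum of the squared constraint violations, with the objective counted as one more constraint, is minimized over the closure of the set of term vectors. Either the minimum is zero, or the violations supply a dual vector proving that it cannot be zero. The argument uses only elementary calculus. It also covers degenerate programs, for which the primal minimum is replaced by the subinfimum.

## 1. Introduction.

The refined duality theorem of geometric programming says that if a canonical program is consistent, or if its dual is consistent with a finite supremum, then the primal minimum is attained and equals the dual supremum. No strictly feasible point is assumed. This paper gives a short proof of that theorem and of its extension to degenerate programs. The statements are classical, and the contribution is the proof.

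The theory is due to Duffin and Peterson [1,2]. It was derived again from linear programming by Duffin [3], from conjugate convex functions by Rockafellar [4], and from conic duality by Glineur [5]. The closest predecessor of this paper is the slack variable proof of Duffin and Peterson [6], which reads dual variables from the derivatives of a barrier function. That proof requires two families of auxiliary programs and their duals, a bound on the multipliers, and two successive limits. Its converse half needs a further uniform estimate of an augmented dual function. Degenerate programs are left to a reduction given in [1].

The present proof dispenses with all of these steps, and it invokes no separation theorem, multiplier rule, or duality theorem. Two choices make this possible. First, the objective is treated as a constraint at a prescribed level, so one penalty function suffices and no penalty parameter has to tend to a limit. Second, the function is minimized over the closure of the set of term vectors, where a minimum exists whether or not the program is degenerate. The direct and converse halves of the theorem then come from the same calculation.

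The ingredients have earlier sources. Quadratic penalties with a growing parameter are used to prove convex duality in [7, Chapter 6]. Morrison [8] placed the objective, at a target level, among the squared residuals. Dax [9] obtains the certificate in Farkas' lemma from a least squares residual. Minimizing over the closure of a group orbit is a familiar device of invariant theory, associated with Kempf and Ness [10]. The proof of Theorem 6 is the usual variational argument for linear theorems of the alternative (compare [11, Section 2.2]). No result from these works is assumed below.

Theorems 4, 5, and 6 are the main theorems of [6] and are numbered as they are there. The convergence of the numerical method studied in [6] is a separate question and is not considered.

## 2. Basic concepts.

For a vector $t$ of positive variables $t_1,\dots,t_m$, consider the *terms*

$$u_i(t)=c_i\,t_1^{a_{i1}}\cdots t_m^{a_{im}},\qquad i=1,\dots,n,$$

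with $c_i>0$ and real $a_{ij}$. No assumption is made on the rank of $(a_{ij})$. Partition the indices $1,\dots,n$ into nonempty blocks $J_0,\dots,J_p$, and write

$$G_k(z)=\sum_{i\in J_k}z_i,\qquad g_k(t)=G_k(u(t)),\qquad u(t)=(u_1(t),\dots,u_n(t)).$$

**Program A.** *Minimize $g_0(t)$ over positive $t$ with $g_k(t)\le 1$ for $k=1,\dots,p$.*

**Program B.** *Maximize*

$$v(\delta)=\prod_{i=1}^n\Big(\frac{c_i}{\delta_i}\Big)^{\delta_i}\prod_{k=0}^p\lambda_k^{\lambda_k},\qquad \lambda_k=\sum_{i\in J_k}\delta_i,$$

*over vectors $\delta$ satisfying*

$$\delta_i\ge 0\quad (i=1,\dots,n)\qquad\text{(positivity)},$$

$$\lambda_0=1\qquad\text{(normality)},$$

$$\sum_{i=1}^n\delta_i a_{ij}=0\quad (j=1,\dots,m)\qquad\text{(orthogonality)}.$$

A program is *consistent* if its constraints have a solution. The infimum of A is denoted by $M_A$ and the supremum of B by $M_B$.

Throughout, a factor with exponent zero equals 1. Thus $v$ is positive and continuous for $\delta\ge0$. Since $\sum\delta_i=\sum\lambda_k$, we also have

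$$v(s\delta)=v(\delta)^s\qquad (s>0).\tag{1}$$

Let $D$ be the cone of vectors satisfying positivity and orthogonality. Let $U$ be the closure in $\mathbb R^n$ of the set of all term vectors $u(t)$.

Program A is *degenerate* if some term tends to zero along a sequence of points on which all the terms stay bounded. It is *canonical* otherwise. Because bounded sequences have convergent subsequences, A is canonical exactly when every point of $U$ has positive coordinates.

**Lemma 1.** *If A is canonical, then every $z\in U$ equals $u(t)$ for some positive $t$.*

*Proof.* The vector with coordinates $\log(z_i/c_i)$ is a limit of vectors with coordinates $\sum_j a_{ij}\log t_j$. Such vectors form a linear subspace of $\mathbb R^n$, which is closed. ∎

We next extend the usual weak duality inequality to $U$.

**Theorem 1.** *If $z\in U$ and $\delta\in D$, then*

$$v(\delta)\le\prod_{k=0}^p G_k(z)^{\lambda_k}.$$

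*Equality holds if there are numbers $w_k$ such that $\delta_i=w_kz_i$ for all $k$ and all $i\in J_k$.*

*Proof.* The identity

$$\prod_{i=1}^n z_i^{\delta_i}=\prod_{i=1}^n c_i^{\delta_i}\tag{2}$$

holds for $z=u(t)$ by orthogonality, and hence on $U$ by continuity. In particular, $z_i>0$ whenever $\delta_i>0$. For these indices put

$$y_i=\frac{\lambda_kz_i}{\delta_iG_k(z)}\qquad(i\in J_k).$$

With sums and products over $i$ restricted to these indices, (2) gives

$$v(\delta)=\prod_kG_k(z)^{\lambda_k}\prod_i y_i^{\delta_i}.$$

The last product is at most 1, since

$$\sum_i\delta_i\log y_i\le\sum_i\delta_iy_i-\sum_i\delta_i\le\sum_k\lambda_k-\sum_i\delta_i=0.$$

If $\delta_i=w_kz_i$ on each block, then $\lambda_k=w_kG_k(z)$ and every $y_i$ equals 1. ∎

## 3. The least squares program.

Vectors satisfying orthogonality arise from minimization over $U$.

**Lemma 2.** *Let $\Phi$ be continuously differentiable on $\mathbb R^n$, and suppose that $\Phi(z)\to+\infty$ as $|z|\to\infty$ with $z\ge0$. Then $\Phi$ attains its minimum over $U$ at some point $z$, and the numbers*

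$$\delta_i=z_i\,\frac{\partial\Phi}{\partial z_i}(z)$$

*satisfy orthogonality.*

*Proof.* The minimum exists because $U$ is a nonempty closed subset of the nonnegative orthant. Fix $j$. Replacing $t_j$ by $e^st_j$ multiplies the $i$th term by $e^{sa_{ij}}$. This linear map carries term vectors to term vectors, so it carries $U$ into $U$. Hence $\Phi(e^{sa_{1j}}z_1,\dots,e^{sa_{nj}}z_n)$ is least at $s=0$. Its derivative there is $\sum_i\delta_ia_{ij}$, which must vanish. ∎

Now fix a level $\mu>0$. Put $r_0=\mu$ and $r_1=\dots=r_p=1$, and write $x_+=\max(x,0)$.

**Program C.** *Minimize over $z\in U$ the function*

$$\Phi(z)=\tfrac12\sum_{k=0}^p\big(G_k(z)-r_k\big)_+^2.$$

This function satisfies the hypotheses of Lemma 2. Indeed, $\frac12x_+^2$ has the continuous derivative $x_+$, and $z_i\le G_k(z)$ when $z\ge 0$ and $i\in J_k$.

**Theorem 2.** *For each $\mu>0$ the following statements are equivalent.*

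*(i) Some $z\in U$ satisfies $G_0(z)\le\mu$ and $G_k(z)\le1$ for $k=1,\dots,p$.*

*(ii) Every $\delta\in D$ satisfies $v(\delta)\le\mu^{\lambda_0}$.*

*Proof.* Theorem 1 shows that (i) implies (ii).

Assume (ii), and let $z$ solve program C. Set

$$w_k=\big(G_k(z)-r_k\big)_+,\qquad \delta_i=w_kz_i\quad(i\in J_k).$$

By Lemma 2, $\delta\in D$. The equality case of Theorem 1 and statement (ii) give

$$\prod_{k=0}^pG_k(z)^{\lambda_k}=v(\delta)\le\mu^{\lambda_0}=\prod_{k=0}^pr_k^{\lambda_k}.$$

But $\lambda_k=w_kG_k(z)$ is positive if $G_k(z)>r_k$, and is zero otherwise. If any $G_k(z)$ exceeded $r_k$, the left side would therefore exceed the right side. Hence $z$ satisfies (i). ∎

## 4. The main theorems.

Define

$$m_A=\inf\{G_0(z): z\in U,\ G_1(z)\le1,\dots,G_p(z)\le1\},$$

with $m_A=+\infty$ if the set is empty. The points described in (i) form a compact set for each $\mu$, so this infimum is attained whenever it is finite. Thus (i) says precisely that $m_A\le\mu$.

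**Theorem 3.** *If B is consistent, then $m_A=M_B$, where the common value may be $+\infty$. If B is inconsistent, then $m_A$ is $0$ or $+\infty$.*

*Proof.* Suppose that $\delta^*$ satisfies the constraints of B. We claim that (ii) is equivalent to $M_B\le\mu$. Taking $\lambda_0=1$ in (ii) gives one implication. For the other, let $M_B\le\mu$, $\delta\in D$, and $\varepsilon>0$. The vector $(\delta+\varepsilon\delta^*)/(\lambda_0+\varepsilon)$ satisfies the constraints of B, so (1) gives

$$v(\delta+\varepsilon\delta^*)\le\mu^{\lambda_0+\varepsilon}.$$

Letting $\varepsilon\to0$ yields (ii). By Theorem 2, the inequalities $m_A\le\mu$ and $M_B\le\mu$ now hold for the same positive $\mu$. Hence $m_A=M_B$.

If B is inconsistent, then $\lambda_0=0$ throughout $D$, and (ii) does not depend on $\mu$. So $m_A\le\mu$ holds either for all positive $\mu$ or for none. ∎

**Theorem 4.** *A consistent canonical program A attains its infimum, its dual B is consistent, and $\min_A g_0(t)=M_B$.*

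*Proof.* By Lemma 1, $U$ consists of the term vectors, so $m_A=M_A$. This value is finite by consistency. It is therefore attained at some $u(t)$, and so it is positive. Theorem 3 now shows that B is consistent and that $M_B=m_A$. ∎

**Theorem 5.** *If A is canonical and B is consistent with $M_B<\infty$, then A is consistent, it attains its infimum, and $\min_A g_0(t)=M_B$.*

*Proof.* By Theorem 3, $m_A=M_B$. This finite value is attained at a point of $U$, which has the form $u(t)$ by Lemma 1. Then $t$ satisfies the constraints of A, and $g_0(t)=m_A\le M_A$. ∎

**Theorem 6.** *Program A is canonical exactly when the constraints of B have a solution with every $\delta_i>0$.*

*Proof.* If such a solution exists, then (2) prevents any coordinate of a point of $U$ from vanishing. Conversely, let A be canonical and apply Lemma 2 to $\Phi(z)=z_1+\dots+z_n$. The minimizing point $z$ is positive and itself satisfies orthogonality. Hence $\delta=z/G_0(z)$ is the required solution. ∎

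## 5. Degenerate programs.

Theorem 3 does not assume that A is canonical. To recover the classical statements for arbitrary programs, it remains only to express $m_A$ in the variables $t$.

For $0<\theta<1$, let $M(\theta)$ be the infimum of $g_0(t)$ subject to $\theta g_k(t)\le1$ for $k=1,\dots,p$. Put $M(\theta)=+\infty$ if these constraints have no solution. Program A is *subconsistent* if every $M(\theta)$ is finite. The function $M(\theta)$ is nondecreasing, and its limit $L$ as $\theta\uparrow1$ is the *subinfimum* of A.

**Lemma 3.** *For every program A we have $m_A=L$. If A is consistent, then also $m_A=M_A$.*

*Proof.* Let $z\in U$ satisfy $G_k(z)\le1$ for $k\ge1$, and fix $\theta<1$. Term vectors sufficiently near $z$ satisfy $\theta g_k\le1$, so $M(\theta)\le G_0(z)$. Hence $L\le m_A$. If $L$ is finite, choose $\theta_\nu\uparrow1$ and points $t^\nu$ with $\theta_\nu g_k(t^\nu)\le1$ for $k\ge1$ and $g_0(t^\nu)\le L+1/\nu$. The vectors $u(t^\nu)$ are bounded, and any limit point of them shows that $m_A\le L$.

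Now suppose that $t^*$ satisfies the constraints of A. Then $m_A\le M_A<\infty$. Let $z$ attain $m_A$, choose $t^\nu$ with $u(t^\nu)\to z$, and put $S=\{i:z_i>0\}$.

We may arrange that $u_i(t^\nu)=z_i$ for all $i\in S$. To see this, let $T$ be the matrix with rows $(a_{i1},\dots,a_{im})$ for $i\in S$, and let $b=(\log(z_i/c_i))_{i\in S}$. Since $T\log t^\nu\to b$, the vector $b$ lies in the range of $T$. Let $R$ be a linear right inverse of $T$ on that range, and add $R(b-T\log t^\nu)$ to $\log t^\nu$. This gives the desired equalities. The correction tends to zero, so we still have $u(t^\nu)\to z$.

Fix $0<s<1$ and put $\tau_j=(t_j^\nu)^{1-s}(t_j^*)^s$. For all sufficiently large $\nu$,

$$u_i(\tau)=u_i(t^\nu)^{1-s}u_i(t^*)^s\le(1-s)z_i+s\,u_i(t^*),\qquad i=1,\dots,n.$$

For $i\in S$ this is the weighted arithmetic-geometric mean inequality for two numbers. For $i\notin S$ the left side tends to zero, while the right side is fixed and positive. Summing over each block shows that $\tau$ satisfies the constraints of A and that

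$$M_A\le g_0(\tau)\le(1-s)m_A+s\,g_0(t^*).$$

Letting $s\to0$ gives $M_A\le m_A$. ∎

**Theorem 7.** *Let A be any program, canonical or degenerate.*

*(a) Program B is consistent with a finite supremum if, and only if, A is subconsistent with a finite positive subinfimum $L$. In that case $M_B=L$.*

*(b) If A is consistent and $M_A>0$, then B is consistent and $M_B=M_A$.*

*Proof.* When B is consistent we have $M_B>0$, and when $L$ is finite A is subconsistent. Both assertions therefore follow on substituting the values of $m_A$ from Lemma 3 into Theorem 3. ∎
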